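# What does context hijacking give away? Greedy answers identify generic hijackable LLaMA-type transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a phrase in a prompt can change the answer of a language model. We show that these changes of answer determine the model's internal computation. We study causal transformers of any depth $D\ge2$ with rotary attention, RMS normalization and SwiGLU layers. The width is $d$, each layer has $H$ heads and at least $d$ neurons, and the vocabulary has at least $7(d+H)+3$ tokens. This includes the shape of LLaMA-2-7B. Take two such models of the same shape, with weights outside a fixed null set, that give the same greedy answer to every token sequence. Suppose that repeated phrases can steer the first model to two different answers after each last token, and to $d+1$ answers after some last token. We prove that, up to one rotation and a relabeling of heads, the models have the same embeddings, attention heads and feed-forward maps. Their hidden states therefore coincide in every layer on every prompt. No probabilities, logit biases or continuous inputs are observed. This is a uniqueness theorem, in exact arithmetic and for prompts of unbounded length. It fails if the steering assumption is dropped.

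## 1 Introduction

How much can you learn about a machine by watching when it changes its mind? Jiang, Rajendran, Ravikumar and Aragam [JRRA24] found that prepending copies of a harmless sentence can make a language model abandon a fact that it knows. They named this *context hijacking* and took it as evidence about the model's interior: tokens act as clues, attention collects them, and value matrices turn them into answers. They analyzed this mechanism in a one-layer model and asked what the fragility of retrieval reveals about memory in LLMs.

This is a question of identifiability. In a hijacking experiment we supply a string of tokens and see which answer wins. Both the input and the output are discrete, while embeddings and value matrices are real arrays. Any finite set of strict wins survives a small change of the weights. *Could two models with different memories be hijacked in exactly the same way?*

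We prove that for generic hijackable LLaMA-type models with $V\ge 7(d+H)+3$ tokens, they cannot. Repetition turns token frequencies into continuous parameters, and a successful hijack crosses a decision boundary in these parameters. At the boundary, the winning answer is sensitive to a small share of extra tokens. Each head of each layer responds to them with its own dependence on position. This separates the heads, and the layers can then be matched from the bottom up.

**Contributions.** Under the size conditions of Section 3:

1. We show that, after a long repetition, a deep transformer responds to a small share of extra tokens as an additive associative memory, with one term per head (Section 4.1).
2. We prove that the greedy answers of a generic hijackable model determine, among generic models of its shape, its embeddings, all attention heads and all feed-forward maps but the last (Sections 4.2–4.4). If some token can be steered to $d+1$ answers, the last map is determined too. If every pair of answers meets at a hijacking boundary, so are all next-token probabilities, up to a temperature (Section 4.5).
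3. We show that the hijacking assumption holds on a nonempty open set of weights and cannot be dropped, and we give an approximate version for prompts of bounded length (Section 4.6).

## 2 Literature review

**Context hijacking and repetition.** Following [JRRA24], Li et al. [LZC+25] relate depth to robustness for linear transformers. Yona et al. [YSH+25] and Xu and Fang [XF26] study limits of hidden states on repeated or long contexts. Treating attention as a map on token distributions is standard; see [FHP25]. Our limit is of this kind, with a position-dependent first-order term.

**Identifiability of representations.** Roeder, Metz and Kingma [RMK21] show that output probabilities determine the last representation up to a linear map, under a diversity condition. Nelson et al. [NFKL26] obtain near-identifiability of inner layers under bi-Lipschitz assumptions. The closest result to ours is by Konda [Kon26], who proves that a nondegenerate LLaMA-style decoder is determined up to its symmetries by its function on *soft tokens*. That theorem also covers grouped heads, which ours does not, but it uses continuous inputs and real outputs. To our knowledge, Theorem 1 is the first identifiability theorem for deep transformers in which inputs and outputs are both discrete. The use of analytic continuation to identify networks goes back to Fefferman [Fef94].

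**Model extraction.** Carlini et al. [CPD+24] recover the final projection of a language model through its API. Bhattamishra et al. [BSHK26] learn one attention head from vector queries, also with binary labels. Kim and Kim [KK26] separate the heads of one layer by repeating a vector. Recent attacks recover multi-layer models from real-valued outputs [Ext26a], including from logits on token inputs [Ext26b]. For ReLU networks with continuous inputs, extraction from labels alone is possible [CCH+25]. We borrow from this literature the principle that a decision boundary reveals a gradient up to scale. These works give algorithms, whereas we prove uniqueness from weaker observations.

## 3 Problem setup

### 3.1 Transformer network architecture

There are $V$ tokens and $D$ layers. Layer $\ell$ has a set $\mathcal H_\ell$ of $H$ heads of even dimension $r$, and $M$ neurons. The width is $d=Hr$. Throughout,
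$$D\ge2,\qquad M\ge d,\qquad V\ge7(d+H)+3. \tag{1}$$
The rotary frequencies $\theta_1,\dots,\theta_{r/2}$ are distinct positive algebraic numbers, such as the usual $10000^{-2(f-1)/r}$. LLaMA-2-7B [TMS+23] has $d=4096$, $H=D=32$, $M=11008$ and $V=32000$, and satisfies (1).

Normalization is $\nu(x)=x/\sqrt{1+|x|^2}$. RMSNorm with a positive stabilizing constant takes this form after the residual stream is rescaled and the gains are absorbed into the weights.

Head $j$ has real-linear query and key maps $Q_j,K_j:\mathbb R^d\to\mathbb C^{r/2}$, a value matrix $P_j\in\mathbb R^{r\times d}$ and an output matrix $O_j\in\mathbb R^{d\times r}$. Put
$$\alpha_j(x,x')=\Big((Q_j\nu(x))_f\,\overline{(K_j\nu(x'))_f}\Big)_f,\qquad \zeta(\delta)=(e^{\mathrm i\theta_f\delta})_f,\qquad \kappa(\alpha,\zeta)=\exp\Big(\mathrm{Re}\sum_f\alpha_f\zeta_f\Big).$$
We call $\alpha_j$ the *exponent* of the head. On a prompt $t_1\dots t_n$, the states start from the embeddings $x_i^0=e_{t_i}$. For $j\in\mathcal H_\ell$,
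$$z_{j,i}=\frac{\sum_{i'\le i}\kappa\big(\alpha_j(x_i^{\ell-1},x_{i'}^{\ell-1}),\zeta(i-i')\big)\,P_j\nu(x_{i'}^{\ell-1})}{\sum_{i'\le i}\kappa\big(\alpha_j(x_i^{\ell-1},x_{i'}^{\ell-1}),\zeta(i-i')\big)} .$$
Stack these vectors into $z_i^\ell\in\mathbb R^d$, and place the $O_j$ side by side in $O^\ell\in\mathbb R^{d\times d}$. Then
$$y_i^\ell=x_i^{\ell-1}+O^\ell z_i^\ell,\qquad x_i^\ell=\Phi_\ell(y_i^\ell),$$
$$\Phi_\ell(y)=y+\sum_{m=1}^Mw_{\ell m}\,(h_{\ell m}\cdot\nu(y))\,\sigma(g_{\ell m}\cdot\nu(y)),\qquad\sigma(z)=\frac z{1+e^{-z}}.$$
Each $\Phi_\ell$ is analytic, and $\Phi_\ell-\mathrm{id}$ is bounded. The logit of token $a$ is $u_a\cdot\nu(x_n^D)$. A *greedy answer* is a token of maximal logit.

The logits are unchanged if we relabel heads within a layer, or replace $(P_j,O_j)$ by $(SP_j,O_jS^{-1})$. They are also unchanged by a *rotation*, meaning one orthogonal change of coordinates of the residual stream in all layers.

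### 3.2 Context hijacking

A *phrase* $\omega$ is a nonempty finite string of tokens. An answer $a$ is *reachable from* a token $q$ if, for some phrase $\omega$, it is a greedy answer to $\omega^kq$ for infinitely many $k$. A model is *hijackable* if at least two answers are reachable from every token.

Two models *agree* on a prompt if they have a common greedy answer to it, so ties may be broken arbitrarily. Primes denote the quantities of a second model of the same shape, including the same frequencies. All results remain true if every prompt must begin with a fixed string, such as a start token.

## 4 Theoretical analysis

Appendix A.1 defines a set $\mathcal R$ of *regular* weights by explicit nondegeneracy conditions, and proves that its complement has Lebesgue measure zero.

**Theorem 1.** *Assume (1). Let $T,T'\in\mathcal R$ agree on every prompt, and let $T$ be hijackable. After a rotation of $T'$ and a relabeling of its heads within layers, the following hold.*

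*(a) $e'_t=e_t$ for every token, $\alpha'_j=\alpha_j$ and $O'_jP'_j=O_jP_j$ for every head, and $\Phi'_\ell=\Phi_\ell$ for $\ell<D$.*

*(b) If $d+1$ answers are reachable from some token, then also $\Phi'_D=\Phi_D$. The two models then have the same attention weights and hidden states at every position and layer of every prompt.*

In particular, the two kinds of structure examined in [JRRA24], the inner products of embeddings and the associations stored in value matrices, are determined by greedy behavior. The following subsections give the steps. All proofs are in Appendix A.

### 4.1 Repetition and associative memory

Let $\mathbb G$ be the closure of $\zeta(\mathbb Z)$ in the torus, with Haar probability measure $d\zeta$, and let $\bar\kappa(\alpha)=\int\kappa(\alpha,\zeta)\,d\zeta$. For a probability vector $\mu$ on tokens, define *limiting states* by $x^0(t)=e_t$ and, for $j\in\mathcal H_\ell$,
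$$Z_j(\xi)=\sum_s\mu_s\,\bar\kappa\big(\alpha_j(\xi,x^{\ell-1}(s))\big),\qquad z_j(\xi)=\frac1{Z_j(\xi)}\sum_s\mu_s\,\bar\kappa\big(\alpha_j(\xi,x^{\ell-1}(s))\big)P_j\nu(x^{\ell-1}(s)),$$
$$y^\ell(t)=x^{\ell-1}(t)+O^\ell z^\ell(x^{\ell-1}(t)),\qquad x^\ell(t)=\Phi_\ell(y^\ell(t)).$$
A token $t$ used as an argument of $\alpha_j$, $Z_j$, $z_j$ or $z^\ell$ stands for $x^{\ell-1}(t)$. These quantities are analytic in $\mu$ and in the weights. The *limiting logits* after $q$ are $u_a\cdot\nu(x^D(q))$.

Fix $q$. Consider $\Phi_\ell$ followed by the maps $\xi\mapsto\Phi_{\ell'}(\xi+O^{\ell'}z^{\ell'}(\xi))$ for $\ell'=\ell+1,\dots,D$. Let $J_\ell$ be the Jacobian of this composition at $y^\ell(q)$. Define
$$\psi_j(s)=\frac{J_\ell\,O_j\big(P_j\nu(x^{\ell-1}(s))-z_j(q)\big)}{Z_j(q)}\quad(j\in\mathcal H_\ell),\qquad R(s,\zeta)=\sum_j\kappa(\alpha_j(q,s),\zeta)\,\psi_j(s). \tag{2}$$
The last sum runs over all heads of all layers.

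**Lemma 2.** *Let $\omega$ have token frequencies $\mu$, let $A\subset\mathbb G$ be open with null boundary, and let $0\le\varepsilon\le1/2$. In the prompt $\omega^kq$, of length $n$, replace the token at position $n-\delta$ by $t$ whenever $1\le\delta\le\varepsilon n$ and $\zeta(\delta)\in A$. Then*
$$\limsup_{k\to\infty}\Big|x_n^D-x^D(q)-\varepsilon\int_A\Big(R(t,\zeta)-\sum_s\mu_sR(s,\zeta)\Big)d\zeta\Big|\le C\varepsilon^2,$$
*where $C$ depends only on the weights.*

To first order, the inserted tokens act as independent clues, and each head adds a vector read through its value matrix. This is the picture proposed in [JRRA24], here at every depth.

### 4.2 On the role of attention

A *rational segment* joins two distinct rational points in the interior of the probability simplex. A *flip* is a tuple $(q,a,b,\mu_0)$ such that the unique maximizer of the limiting logits after $q$ changes from $a$ to $b$ as $\mu$ passes through $\mu_0$ along a rational segment. Given $q,a,b$, write
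$$u=u_a-u_b,\qquad G(\mu)=u\cdot x^D(q),\qquad\lambda_\ell=J_\ell^\top u,\qquad c_j(s)=u\cdot\psi_j(s).$$
In Lemmas 3–6, $T$ and $T'$ are as in Theorem 1.

**Lemma 3.** *Every token $q$ has a flip. Near any flip, $G$ and $G'$ vanish on the same smooth hypersurface $\Sigma$, and $dG=\tau\,dG'$ on $\Sigma$ for a positive function $\tau$. For each token $s$ there is a permutation $\pi_s$ of all the heads such that, throughout $\Sigma$,*
$$\alpha_j(q,s)=\alpha'_{\pi_sj}(q,s),\qquad c_j(s)=\tau\,c'_{\pi_sj}(s). \tag{3}$$

The boundary reveals the response (2) only in the direction $u$, and only up to a factor. That factor does not affect the exponents.

### 4.3 On the role of the value matrices

Once the exponents of a layer are matched, the coefficients in (3) show what its heads read.

**Lemma 4.** *Suppose that $\alpha'_j(q,s)=\alpha_j(q,s)$ for all $j\in\mathcal H_\ell$ and all $q,s,\mu$. Suppose also that $\nu(x'^{\ell-1}(s))=L\,\nu(x^{\ell-1}(s))$ for all $s,\mu$, with a fixed invertible matrix $L$. Then $P'_jL$ and $P_j$ have the same row space for every $j\in\mathcal H_\ell$.*

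By the symmetry of Section 3.1 we may then assume $P'_jL=P_j$, so that $z'^\ell(s)=z^\ell(s)$.

### 4.4 Embedding geometry and hidden layers

Call the models *matched at layer $\ell$* if $\alpha'_j(q,s)=\alpha_j(q,s)$ for all heads in layers up to $\ell$, and $z'^\ell(s)=z^\ell(s)$, for all $q,s,\mu$. For $\ell\ge2$ we also require equality of the embeddings, of $\alpha_j$ and $P_j$ in layers up to $\ell$, and of $O^{\ell'}$ and $\Phi_{\ell'}$ for $\ell'<\ell$.

**Lemma 5.** *After applying symmetries to $T'$, the models are matched at layer 1, and $\nu(e'_s)=L\nu(e_s)$ for all $s$ and some invertible $L$.*

**Lemma 6.** *If the models are matched at layer $\ell<D$ (as in Lemma 5 when $\ell=1$), then after applying symmetries they are matched at layer $\ell+1$. A rotation is used only when $\ell=1$.*

The keys of layer $\ell+1$ display the normalized output of layer $\ell$. Varying $\mu$ within $\Sigma$ moves the input of layer $\ell$ through an open set, and analytic continuation then identifies that layer.

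### 4.5 The last layer and the logits

No head reads the output of the last feed-forward map, so it must be identified from the shape of a decision boundary. Write $\Gamma(y)=(u_a-u_b)\cdot\Phi_D(y)$ for distinct $a,b$.

**Lemma 7.** *Let $T,T'\in\mathcal R$. Suppose that $\Gamma$ and $\Gamma'$ both vanish on a connected analytic hypersurface $S$ whose normal vectors span $\mathbb R^d$. Then $\Gamma$ is a constant multiple of $\Gamma'$.*

**Corollary 8.** *Under the assumptions of Theorem 1(a), each flip between $a$ and $b$ gives $u_a-u_b=\tau_{ab}(u'_a-u'_b)$ with $\tau_{ab}>0$. If every pair of answers occurs in a flip, the two models have the same next-token probabilities on every prompt, up to one global temperature.*

### 4.6 Context hijacking and the limits of identification

**Proposition 9.** *(i) On a nonempty open set of weights, every answer is reachable from every token. If $\mathbb R^d$ contains $V$ unit vectors whose pairwise inner products are below $1/3$ in absolute value, the set can be chosen so that, for its regular members, every pair of answers occurs in a flip.*

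*(ii) There is a nonempty open set of weights whose members all agree with one another on every prompt.*

The models in (i) output whichever token has been repeated to them. Part (ii) shows that Theorem 1 is false without its hijacking assumption.

**Corollary 10.** *Let $T\in\mathcal R$ be hijackable, with $d+1$ answers reachable from some token. Let $\mathcal C\subset\mathcal R$ be compact and let $\eta>0$. There is a length $n_0$ with the following property. If $T'\in\mathcal C$ agrees with $T$ on all prompts of length at most $n_0$, then after a rotation its hidden states are within $\eta$ of those of $T$ on prompts of every length.*

## 5 Conclusions

Context hijacking was introduced as a failure of retrieval that hints at how memory is organized. For generic LLaMA-type models that satisfy (1) and the steering assumptions of Theorem 1, the answers to hijacked prompts determine the whole residual computation. This includes the computation on ordinary short prompts, although the proof never uses the answers to them.

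## 6 Limitations

We prove uniqueness and give no efficient extraction algorithm. The proof uses exact arithmetic and arbitrarily long prompts, and we have no explicit bound on $n_0$. Both models must be regular and have the same shape. We have not verified regularity or hijackability for any trained checkpoint. Tied embeddings, grouped heads and models without rotary encoding are not covered, so neither is the one-layer model of [JRRA24]. Differences of unembedding vectors are identified only through flips.

## A Additional theoretical results and proofs

Besides Weyl's equidistribution criterion and the transcendence of $\pi$, we use two classical theorems.

**Borel's theorem** [Bor97]. If $f_1,\dots,f_k$ are entire functions and no difference $f_i-f_j$ with $i\ne j$ is constant, then $e^{f_1},\dots,e^{f_k}$ are linearly independent over $\mathbb C$.

**Ax's theorem** [Ax71]. If analytic germs $f_1,\dots,f_k$ in several variables are linearly independent over $\mathbb Q$ modulo constants, then the transcendence degree of $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ over $\mathbb C$ is at least $k$ plus the generic rank of the Jacobian of $(f_1,\dots,f_k)$.

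### A.1 Regular weights

A *tie* is a tuple $(q,a,b,\mu)$ with $a\ne b$, with $\mu$ on a rational segment, and with $G(\mu)=0$. Differentials in $\mu$ are taken within the simplex. The weights are *regular* if the following hold.

**(R1)**

- Each $O^\ell$ is invertible, each $P_j$ has rank $r$, and each map $x\mapsto(K_jx)_{j\in\mathcal H_\ell}$ is bijective.
- The $g_{Dm}$ span $\mathbb R^d$ and are linearly independent over $\mathbb Q$. The $h_{Dm}$ are pairwise linearly independent. Also $(u_a-u_b)\cdot w_{Dm}\ne0$ for all $m$ and $a\ne b$.
- Any $d+1$ of the $u_a$ are affinely independent. For every rational $\mu$ and every $q$, the limiting logits are distinct.
- For distinct tokens $q,\tilde q,s,\tilde s$ and heads $j_1,\dots,j_4\in\mathcal H_1$, the coordinatewise identity $\alpha_{j_1}(q,s)\alpha_{j_2}(\tilde q,\tilde s)=\alpha_{j_3}(q,\tilde s)\alpha_{j_4}(\tilde q,s)$ holds only if the four heads coincide.
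- The only affine maps that send each $e_t$ into $\mathbb Re_t$ are multiples of the identity.

**(R2)** At every tie, no third logit equals those of $a$ and $b$. The vectors $\alpha_j(q,s)$, indexed by all pairs $(j,s)$, are distinct and have nonzero coordinates. Every $c_j(s)$ is nonzero. For each $\ell$, the vectors $\nu(x^{\ell-1}(s))$ affinely span $\mathbb R^d$, and the Jacobian of $\Phi_\ell$ is invertible at each $y^\ell(s)$.

**(R3)** At every tie, for every $t\ne q$ and every set of at most seven pairs $(\ell,s)$ with $1\le\ell\le D$ and $s\in\{q,t\}$, the map $\mu\mapsto(y^\ell(s))$ over these pairs is a submersion.

**(R4)** At every tie and for every $\ell$, the map $(c,v)\mapsto(c\lambda_\ell+d\lambda_\ell[v],\,dG[v])$ is onto $\mathbb R^{d+1}$. Here $c\in\mathbb R$ and $v$ is tangent to the simplex.

These conditions are invariant under the symmetries. By (R4), $dG\ne0$ at a tie, and the values of $\lambda_\ell$ on any neighborhood of the tie in $\{G=0\}$ span $\mathbb R^d$.

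**Lemma 11.** *Almost all weights are regular.*

*Proof.* The list consists of countably many conditions. Each asks that an analytic function, such as a sum of squared minors, be nonzero. Call a model *trivial* if all $O^\ell$ and $w_{\ell m}$ vanish. Its states equal its embeddings.

*Condition (R1).* A nonzero analytic function has a null zero set, so one example per condition suffices. Examples for the first three items are immediate, using a trivial model for the logits.

For the fourth item, choose $\nu(e_q),\nu(e_{\tilde q})$ independent and $\nu(e_s),\nu(e_{\tilde s})$ independent. The relevant query and key coordinates are then free variables. The two sides are different monomials unless the heads coincide.

The fifth item says that the linear system $(Be_t+c)\wedge e_t=0$ in $(B,c)$ has its smallest possible kernel. Let the embeddings include a basis $b_1,\dots,b_d$, the vectors $2b_i$, and $\sum_ib_i$. Then $c\in\mathbb Rb_i$ for all $i$, so $c=0$. Hence $B$ is diagonal, and the last vector makes it scalar.

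*Reduction for conditions at ties.* Fix a rational segment and $q,a,b$. For almost all weights, $x^D(q)\neq0$ on the whole segment. Indeed, we may assume $e_q\ne0$, and each half-layer has the form $\xi(\mu)\mapsto\xi(\mu)+Wz(\mu)$, where neither $\xi$ nor $z$ depends on the weight matrix $W$. Suppose $\xi$ never vanishes. The matrices $W$ that make the new state vanish somewhere lie in a smooth one-parameter family of affine subspaces of codimension $d\ge2$. They form a null set.

Now let $F$ be an analytic function of the weights and of $\mu$ on the segment. Suppose there is one example with $x^D(q)\ne0$, $G=0$ and $F\ne0$. The set $\mathcal M=\{x^D(q)\ne0,\ G=0\}$ is a manifold whose dimension is the number of weights. Writing $x=x^D(q)$, substitute $u_b+|x|^2u-(u\cdot x)x$ for $u_a$. When $x\ne0$, this maps the space of unembeddings linearly onto the hyperplane $G=0$. The substitution therefore turns $F$ into a nonzero analytic function on a connected domain. By Fubini's theorem, $\{F=0\}$ is null in $\mathcal M$. Its projection to weight space is null too. So it again suffices to give one example per condition. If the condition does not involve the unembedding, a tie can always be arranged.

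*Condition (R2).* Trivial models give examples for everything except $c_j(s)\ne0$. For that condition, take a trivial model with all $Q=0$, with $e_q\ne0$ and with $P_j\nu(e_s)\ne z_j(q)$. Switch on a small $O_j$ so that $\psi_j(s)$ and $x^D(q)$ are independent. Choose $u$ orthogonal to $x^D(q)$ but not to $\psi_j(s)$.

*Condition (R3).* Take all $w_{\ell m}=0$ and $O^\ell=\eta^{D+1-\ell}I$. As $\eta\to0$, the differential $\eta^{-(D+1-\ell)}dy^\ell(s)$ tends to $dz^\ell(s)$ of the trivial model, where
$$dz_j(s)[v]=\frac1{Z_j(s)}\sum_{s'}v_{s'}\,\bar\kappa(\alpha_j(s,s'))\big(P_j\nu(e_{s'})-z_j(s)\big).$$
Choose $\nu(e_q),\nu(e_t)$ independent, each $P_j$ of rank $r$, and $K_j\xi=(\xi_1,0,\dots,0)$. For $s\in\{q,t\}$ arrange $Q_j\nu(e_s)=(\beta_{js},0,\dots,0)$ with distinct $\beta_{js}>0$. The first coordinate of $\mathbb G$ is uniform on the circle, so the kernel at $\xi=\nu(e_{s'})$ is the Bessel function $I_0(\beta_{js}\xi_1)$.

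Consider the constant function and the coordinates of $I_0(\beta_{js}\xi_1)(1,P_j\xi)$, over the chosen pairs $(\ell,s)$ and $j\in\mathcal H_\ell$. These entire functions are linearly independent, because different $\beta_{js}$ give different exponential growth rates in $\xi_1$. There are at most $7(d+H)+1\le V-2$ of them. We can therefore place the remaining $\nu(e_{s'})$ in the unit ball so that they stay independent on the vocabulary. The differentials $dz_j(s)$ are then jointly onto when restricted to $\sum_{s'}v_{s'}=0$. This persists for small $\eta>0$.

*Condition (R4).* Take all $Q=0$ and all layers but the last trivial. Let $O^D$ and the stacked value matrices of the last layer be the identity. Then $y^D(q)=e_q+\sum_s\mu_s\nu(e_s)$, and $\lambda_\ell=\nabla\Gamma(y^D(q))$ for every $\ell$. A suitable choice of the other embeddings makes $\mu\mapsto y^D(q)$ a submersion, and a choice of $e_q$ then gives it any prescribed value.

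Let $|u|=1$. For $m\le d$, let $g_{Dm}=h_{Dm}$ be the $m$th coordinate vector and let $w_{Dm}=u$. Set the other $w_{Dm}$ to zero. Then $\Gamma(y)=u\cdot y+\frac12|y|^2+O(|y|^3)$, whose bordered Hessian is invertible at $0$. Any nearby $y\ne0$ with $\Gamma(y)=0$ has $\Phi_D(y)\ne0$ and gives the example. ∎

### A.2 Proofs for Section 4.1

For an integer vector $m$, the number $m\cdot\theta$ is algebraic, so it is a rational multiple of $\pi$ only if it is zero. Hence $\mathbb G$ is the annihilator of $\{m:m\cdot\theta=0\}$, and it contains $\zeta(\delta)$ for every real $\delta$. By Weyl's criterion, $\zeta(\delta)$ equidistributes in $\mathbb G$ along every integer arithmetic progression, uniformly in the starting point.

*Proof of Lemma 2.* All states lie in a bounded set that depends only on the weights. On it, all maps have bounded first and second derivatives, and $\kappa$ is bounded away from zero. Below, $o(1)$ refers to $k\to\infty$.

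First consider the unmodified periodic string. We claim that $x_i^\ell-x^\ell(t_i)\to0$ as $i\to\infty$. Assume this for $\ell-1$, and divide the numerator and denominator of $z_{j,i}$ by $i$. Replacing the states by their limits changes these averages by a vanishing amount. Equidistribution on each residue class modulo $|\omega|$ then gives the claim for $\ell$. A fixed initial string does not affect the averages.

In the modified prompt, call the positions $i\ge n-\varepsilon n$ the window. By causality, states before the window are unchanged. The window has a share $O(\varepsilon)+o(1)$ of each attention sum. Induction on $\ell$ gives
$$x_i^\ell=x^\ell(t_i)+O(\varepsilon)+o(1)\quad\text{uniformly in the window.} \tag{4}$$

Now fix $j\in\mathcal H_\ell$ and put $\xi=x_n^{\ell-1}$. Define
$$F(x,\zeta)=\kappa(\alpha_j(\xi,x),\zeta)\big(P_j\nu(x)-z_j(\xi)\big).$$
Then $z_{j,n}-z_j(\xi)$ equals $\frac1n\sum_iF(x_i^{\ell-1},\zeta(n-i))$ divided by $Z_j(q)+O(\varepsilon)+o(1)$.

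By (4), replacing each $x_i^{\ell-1}$ by $x^{\ell-1}(t_i)$ in this average costs $O(\varepsilon^2)+o(1)$. With the unmodified tokens, the resulting average would be $o(1)$, by the definition of $z_j(\xi)$. The replaced tokens add
$$\varepsilon\int_A\Big(F(x^{\ell-1}(t),\zeta)-\sum_s\mu_sF(x^{\ell-1}(s),\zeta)\Big)d\zeta+o(1).$$
Both statements hold uniformly in bounded $\xi$, by equicontinuity. In the displayed term we may replace $\xi$ by $x^{\ell-1}(q)$ at a cost of $O(\varepsilon^2)+o(1)$.

Thus, up to $O(\varepsilon^2)+o(1)$, the last position evolves by the limiting maps $\xi\mapsto\Phi_\ell(\xi+O^\ell z^\ell(\xi))$, with an explicit term of order $\varepsilon$ added to the output of each head. Taylor's formula carries the term of head $j$ to the final state through $J_\ell O_j$. Summing over heads gives the claim. ∎

### A.3 Proofs for Section 4.2

*Proof of Lemma 3.* **Existence of flips.** Let $a$ be reachable from $q$ through $\omega$. By Lemma 2 with $\varepsilon=0$ and (R1), $a$ is the unique limiting maximizer at the frequencies of $\omega$. It remains so at a nearby interior rational point. Join two such points, for two reachable answers, by a segment. Each function $G$ is analytic and nonzero at the endpoints, so the segment contains finitely many ties. The two answers are therefore joined by a chain of flips.

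**A common boundary.** Suppose $a$ is the unique limiting maximizer of $T$ at $\mu$. For phrases with nearby frequencies and large $k$, it is the only greedy answer of $T$ to $\omega^kq$, so it is a greedy answer of $T'$. Passing to limits, $a$ is a limiting maximizer of $T'$ at $\mu$.

At a flip $(q,a,b,\mu_0)$, both $a$ and $b$ are therefore limiting maximizers of both models. This is a tie for both, so (R2)–(R4) apply to both. Near $\mu_0$, all other logits are strictly smaller, $GG'\ge0$, and $dG,dG'\ne0$. Hence $G$ and $G'$ have the same zero set $\Sigma$, on which $dG=\tau\,dG'$ with $\tau>0$. Shrink the neighborhood so that the open conditions in (R2) hold throughout it.

**Proportional responses.** Fix $\mu\in\Sigma$ and a tangent vector $v$ with $dG'[v]=1$. Fix $t$ and $A$. Let $I$ be the inner product of $u$ with the integral in Lemma 2, and define $I'$ likewise. Given $\beta\in\mathbb R$ and small $\varepsilon>0$, choose a phrase whose frequencies are within $\varepsilon^2$ of $\mu+\varepsilon\beta v$. On the modified prompt with $k$ large, only $a$ or $b$ can win in either model. The winners are decided by the signs of
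$$\varepsilon(\tau\beta+I)+O(\varepsilon^2)\qquad\text{and}\qquad\varepsilon(\beta+I')+O(\varepsilon^2).$$
Agreement forces $(\tau\beta+I)(\beta+I')\ge0$ for every $\beta$, so $I=\tau I'$. Let $A$ shrink to an arbitrary point of $\mathbb G$. By continuity, the function
$$\sum_jc_j(t)\,\kappa(\alpha_j(q,t),\cdot)-\tau\sum_jc'_j(t)\,\kappa(\alpha'_j(q,t),\cdot) \tag{5}$$
on $\mathbb G$ does not depend on $t$.

**Separating the heads.** For distinct $\alpha$, the trigonometric sums $\delta\mapsto\mathrm{Re}\sum_f\alpha_fe^{\mathrm i\theta_f\delta}$ extend to entire functions with nonconstant differences. By Borel's theorem, the functions $\kappa(\alpha,\cdot)$ are linearly independent on $\mathbb G$. So the coefficient of each exponent in (5) is independent of $t$.

By (R2), a given exponent occurs for at most one $t$ in each model. Taking a third $t$ shows that its coefficient is zero. Thus (5) vanishes. Within each model the exponents are distinct and the coefficients are nonzero, which gives (3) at $\mu$. By continuity and distinctness, the permutations are constant on $\Sigma$ near $\mu_0$. ∎

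### A.4 Proofs for Section 4.3

*Proof of Lemma 4.* Take any flip. Since exponents are distinct, every $\pi_s$ fixes each $j\in\mathcal H_\ell$. Also $Z'_j(q)=Z_j(q)$. Subtract the coefficient identities (3) for different $s$. The vectors $\nu(x^{\ell-1}(s))$ affinely span $\mathbb R^d$, so
$$P_j^\top O_j^\top\lambda_\ell=\tau\,(P'_jL)^\top O_j'^\top\lambda'_\ell\qquad\text{on }\Sigma.$$
By (R4) the vectors $\lambda_\ell$ span $\mathbb R^d$, and $O_j$ has rank $r$. The left sides therefore span the row space of $P_j$. It is contained in the row space of $P'_jL$, and both have dimension $r$. ∎

### A.5 Proofs for Section 4.4

We use (R3) in the following way. Among at most seven vectors $y^\ell(q)$ and $y^\ell(t)$, we may hold some fixed and move the others through an open set. If $y^D(q)$ is held fixed, then $\mu$ stays on $\Sigma$. By (R2), when $y^\ell(t)$ moves through an open set, so do $x^\ell(t)$ and $\nu(x^\ell(t))$.

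*Proof of Lemma 5.* For each $q$ choose a flip, and let $s\ne q$. First-layer exponents do not depend on $\mu$. If $j\in\mathcal H_\ell$ with $\ell\ge2$, then $\alpha_j(q,s)$ is not constant on $\Sigma$: fix $y^{\ell-1}(q)$ and $y^D(q)$, and move $y^{\ell-1}(s)$. The query coordinates are fixed and nonzero, while the key changes.

So (3) gives permutations $\varpi_{qs}$ of $\mathcal H_1$ with $\alpha'_j(q,s)=\alpha_{\varpi_{qs}j}(q,s)$. Every head satisfies
$$\alpha'_j(q,s)\,\alpha'_j(\tilde q,\tilde s)=\alpha'_j(q,\tilde s)\,\alpha'_j(\tilde q,s). \tag{6}$$
By (R1), $\varpi_{qs}=\varpi_{\tilde q\tilde s}$ whenever the four tokens are distinct. Any two pairs of tokens are both disjoint from some third pair, so all these permutations coincide. Relabel the heads to make them the identity. Then $\alpha'_j(q,s)=\alpha_j(q,s)$ for $q\ne s$. Identity (6) and its unprimed version extend this to $q=s$, since all coordinates are nonzero.

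Fix $q$. Each first-layer key coordinate of $T'$, as a function of $s$, is a fixed nonzero complex multiple of the corresponding coordinate of $T$. The stacked key maps are bijective, so $\nu(e'_s)=L\nu(e_s)$ with $L$ invertible. Lemma 4 completes the proof. ∎

*Proof of Lemma 6.* Take a flip for $q$ and a token $t\ne q$. When $\ell=1$, omit all references to $y^{\ell-1}$ below.

**Step 1: the next layers correspond.** The permutation $\pi_t$ fixes all heads in layers up to $\ell$. The models are matched and $O^\ell$ is invertible, so $x'^\ell(s)$ is a function of $y^{\ell-1}(s)$ and $y^\ell(s)$. For a head $j$ in layer $\ell+1$ of $T'$, the exponent $\alpha'_j(q,t)$ is thus a function of
$$y^{\ell-1}(q),\quad y^\ell(q),\quad y^{\ell-1}(t),\quad y^\ell(t).$$
Suppose its partner in $T$ lies in a layer $\ell'\ge\ell+2$. Fix these four vectors, together with $y^{\ell'-1}(q)$ and $y^D(q)$, and move $y^{\ell'-1}(t)$. The partner's exponent changes while $\alpha'_j(q,t)$ does not. This contradicts (3). So $\pi_t$ preserves $\mathcal H_{\ell+1}$.

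**Step 2: an identity between layers.** Fix $y^{\ell-1}(q)$, $y^\ell(q)$ and $y^D(q)$, and move $y^{\ell-1}(t)$ and $y^\ell(t)$. The queries of $q$ in layer $\ell+1$ are constant in both models. By (3), corresponding key coordinates of $t$ differ by fixed nonzero factors. Hence $\nu(x'^\ell(t))=C\nu(x^\ell(t))$ for a constant matrix $C$. Dropping layer indices,
$$\nu\big(\Phi'(x'+O'z)\big)=C\,\nu\big(\Phi(x+Oz)\big). \tag{7}$$
If $\ell\ge2$, then $x'=x$ and $(x,z)$ ranges over an open set. If $\ell=1$, then $x=e_t$, $x'=e'_t$, and $z$ ranges over an open set. By analyticity, (7) holds for all values of these variables.

Let $z$ tend to infinity along a ray. Since $\Phi-\mathrm{id}$ and $\Phi'-\mathrm{id}$ are bounded, $O'z/|O'z|=C\,Oz/|Oz|$. So $C$ maps unit vectors to unit vectors and is orthogonal. The map $\nu$ is injective and commutes with $C$, so
$$\Phi'(x'+O'z)=C\,\Phi(x+Oz).$$
Comparing linear growth in $z$ gives $O'=CO$. If $\ell\ge2$, comparing linear growth in $x$ gives $C=I$. In that case $O'=O$ and $\Phi'=\Phi$.

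**Step 3: the case $\ell=1$.** Here $C=O'O^{-1}$ does not depend on $q$ or $t$. Rotate $T'$ so that $C=I$, and update $L$ accordingly. For every token $t$ we then have $\Phi'(y+e'_t-e_t)=\Phi(y)$ for all $y$. The map $\Phi'$ has no nonzero period, because $\Phi'-\mathrm{id}$ is bounded. So $e'_t-e_t$ is a constant vector $c$.

Since $\nu(e_t+c)=L\nu(e_t)$, the affine map $x\mapsto L^{-1}(x+c)$ sends each $e_t$ into $\mathbb Re_t$. By (R1), $c=0$. Thus the embeddings agree and $\Phi'_1=\Phi_1$. The $\nu(e_t)$ span $\mathbb R^d$, so $L=I$, and $P'_j=P_j$ and $\alpha'_j=\alpha_j$ for $j\in\mathcal H_1$.

**Step 4: the heads of layer $\ell+1$.** We now have $x'^\ell(s)=x^\ell(s)$ for all $s$ and $\mu$. For one pair $q\ne t$, relabel layer $\ell+1$ so that $\pi_t$ fixes its heads. Fix $y^D(q)$, and move $y^\ell(q)$ and $y^\ell(t)$. By (3), the analytic maps $\alpha'_j$ and $\alpha_j$ agree on an open set, and hence everywhere. Apply Lemma 4 with $L=I$. ∎

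### A.6 Proofs for Section 4.5

*Proof of Lemma 7.* Drop the layer index. Use the coordinate $\xi=\nu(y)$ on the open unit ball, so that $y=\rho\xi$ with $\rho=(1-|\xi|^2)^{-1/2}$. With $X_m=e^{g_m\cdot\xi}$,
$$\Gamma=\beta_0+\sum_m\beta_m\frac{X_m}{1+X_m},\qquad\beta_0=\rho\,(u\cdot\xi),\qquad\beta_m=(u\cdot w_m)(h_m\cdot\xi)(g_m\cdot\xi).$$

**Step 1: $\nu(S)$ lies in no affine hyperplane.** Otherwise, by analyticity, $\Gamma$ vanishes on the whole section of the ball by that hyperplane. Near the sphere, $\rho\to\infty$ while the sum over $m$ stays bounded. So $u\cdot\xi=0$ on the boundary of the section, and by convexity on the section. Then $S\subset u^\perp$, which contradicts the assumption on its normals.

**Step 2: there is only one algebraic relation.** Let $\Lambda$ be the additive group generated by all $g_m$ and $g'_m$, with a $\mathbb Z$-basis $l_1,\dots,l_k$. Work with germs at a point of $\nu(S)$, and let $\mathbb F$ be the field generated over $\mathbb C$ by the germs of $\xi_1,\dots,\xi_d,\rho$.

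By Step 1, the functions $l_i\cdot\xi$ are linearly independent over $\mathbb Q$ modulo constants. Their Jacobian has rank $d-1$, because the $l_i$ span $\mathbb R^d$. By Ax's theorem, $\mathbb F(e^{l_1\cdot\xi},\dots,e^{l_k\cdot\xi})$ has transcendence degree at least $k+d-1$ over $\mathbb C$.

Let $\mathbb F[\Lambda]$ be the ring of Laurent polynomials in formal monomials $X^l$, $l\in\Lambda$. Let $\mathfrak p$ be the kernel of the evaluation $X^l\mapsto e^{l\cdot\xi}$. Writing $X_m=X^{g_m}$, the prime ideal $\mathfrak p$ contains
$$N=\Gamma\prod_m(1+X_m)=\sum_{I\subset[M]}\Big(\beta_0+\sum_{m\in I}\beta_m\Big)\prod_{m\in I}X_m,$$
and likewise $N'$. The subset sums of the $g_m$ are distinct, and $\beta_0\ne0$ by Step 1, so $N\ne0$.

The exponentials therefore have transcendence degree at most $k-1$ over $\mathbb F$, while $\mathbb F$ has transcendence degree at most $d$. By Ax's bound, both are equalities. Thus $\mathfrak p$ has height one and is principal. Moreover the $\xi_i$ are algebraically independent on $\nu(S)$, so $\mathbb F$ is the abstract quadratic extension $\mathbb C(\xi)(\rho)$. In particular $\beta_0\notin\mathbb C(\xi)$, and every displayed coefficient of $N$ is nonzero.

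**Step 3: $N$ is irreducible.** Extend $g_1,\dots,g_M$ to a basis of $\Lambda\otimes\mathbb Q$. Divide this basis by a positive integer $E$ so that the group it generates contains $\Lambda$. It suffices to prove irreducibility in the resulting larger Laurent ring, where $X_m=Y_m^E$.

Write $N=N_0+N_1Y_1^E$, with $N_0,N_1$ free of $Y_1$. Then $N_1-N_0=\beta_1\prod_{m\ge2}(1+X_m)$. Modulo a prime factor of $1+X_m$ with $m\ge2$, the polynomial $N_0$ equals $\beta_mX_m\prod_{m'\ne1,m}(1+X_{m'})$, which is nonzero. So $N_0$ and $N_1$ are coprime.

Also $N_0=N_{00}+N_{01}Y_2^E$, with $N_{00},N_{01}$ nonzero and free of $Y_2$. This polynomial is separable in $Y_2$, so it has a prime factor of multiplicity one. Eisenstein's criterion at that factor shows that $N$ is irreducible. The same holds for $N'$.

**Step 4: comparison.** Both $N$ and $N'$ generate $\mathfrak p$, so $N=\tau X^lN'$ for some $\tau\in\mathbb F^\times$ and $l\in\Lambda$. Their Newton polytopes in $\Lambda\otimes\mathbb R$ are therefore translates. These are parallelotopes with edge vectors $g_m$ and $g'_m$ respectively. After relabeling, $g'_m=\pm g_m$.

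It follows that $\prod_m(1+X_m)$ is a monomial times $\prod_m(1+X'_m)$. These products have the same supports as $N$ and $N'$, so the monomial is $X^l$. Hence $\Gamma=\tau\Gamma'$ in the fraction field of $\mathbb F[\Lambda]$.

Use $\sigma(-z)=\sigma(z)-z$ for the neurons with $g'_m=-g_m$, and compare the coefficients of $X_m/(1+X_m)$. This gives
$$(u\cdot w_m)(h_m\cdot\xi)=\tau\,(u'\cdot w'_m)(h'_m\cdot\xi)\qquad\text{for every }m.$$
If $\tau$ were not constant, its numerator in lowest terms would be proportional to both $h_1\cdot\xi$ and $h_2\cdot\xi$, contrary to (R1). So $\tau$ is a real constant. The formal identity $\Gamma=\tau\Gamma'$ over $\mathbb C(\xi)(\rho)$ gives the same identity of functions on the whole ball. ∎

*Proof of Theorem 1 and Corollary 8.* By Lemmas 5 and 6, we may assume that the models are matched at layer $D$. Take a flip, and put $x=x^{D-1}(q)$ and $z=z^D(q)$. Then
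$$G=\Gamma(x+O^Dz),\qquad G'=\Gamma'(x+O'^Dz).$$
By (R1)–(R3), the map $\mu\mapsto(x,z)$ is a submersion. So $dG=\tau\,dG'$ gives
$$\lambda_D=\tau\lambda'_D,\qquad (O^D)^\top\lambda_D=\tau\,(O'^D)^\top\lambda'_D\qquad\text{on }\Sigma.$$
The vectors $\lambda_D$ span $\mathbb R^d$, so $O'^D=O^D$. This proves (a).

For any flip, $\Gamma$ and $\Gamma'$ now vanish on the image of $\Sigma$ under $y^D(q)$. By (R3) and (R4), this image is locally an analytic hypersurface whose normals $\lambda_D$ span $\mathbb R^d$. Lemma 7 gives $\Gamma=\tau_{ab}\Gamma'$, and $\tau_{ab}>0$ by Lemma 3. Comparing linear growth gives $u=\tau_{ab}u'$. Therefore
$$(u_a-u_b)\cdot(\Phi_D-\Phi'_D)=0. \tag{8}$$
Answers reachable from one token are joined by chains of flips, so (8) holds for any two of them. If there are $d+1$ such answers, their differences span $\mathbb R^d$ by (R1). This proves (b).

Finally, suppose every pair occurs in a flip. Then (8) again gives $\Phi'_D=\Phi_D$. Any three of the $u_a$ are affinely independent, so the three constants $\tau_{ab}$ of a triangle are equal. Hence all of them are equal, and the logits of the two models differ by one positive factor and a shift common to all tokens. ∎

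### A.7 Proofs for Section 4.6

On bounded sets of weights, the hidden states are Lipschitz in the weights, uniformly over all prompts. This follows by induction on layers, because each head is an average with bounded values and bounded scores.

*Proof of Proposition 9.* Let $u_t=e_t$ be distinct unit vectors.

(i) Let the stacked value matrices of layer 1 be the identity, let $O^1=\beta\sqrt2\,I$, and set all remaining weights to zero. Then $x^D(q)=e_q+\beta\sum_s\mu_se_s$. For large $\beta$ and the one-token phrase $a$, the unique limiting maximizer is $a$, for every $q$. These finitely many strict inequalities persist on an open set of weights.

Suppose also that the inner products are below $1/3$ in absolute value, and let $\mu$ be supported on $\{a,b\}$. The vector $\mu_ae_a+\mu_be_b$ has inner product at least $(1+e_a\cdot e_b)/2>1/3$ with $e_a$ or $e_b$, and less than $1/3$ with every other embedding. For large $\beta$, only $a$ and $b$ win along this edge of the simplex, and each wins at one end. This persists for nearby weights and a nearby rational segment. For regular weights, that segment contains a flip between $a$ and $b$.

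(ii) The trivial model answers every prompt with its last token, by a margin independent of the prompt. By the uniform Lipschitz bound, so does every model near it. ∎

*Proof of Corollary 10.* Suppose not. Then there are $T_n\in\mathcal C$ that agree with $T$ up to length $n$ and violate the conclusion. A subsequence converges to some $T_\infty\in\mathcal C$. Agreement on a given prompt is a closed condition, so $T_\infty$ agrees with $T$ on every prompt. By Theorem 1, its hidden states equal those of $T$ after a rotation. The uniform Lipschitz bound gives a contradiction for large $n$. ∎
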